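# Doubly Exponential Convergence to Singular Minima in Overparametrised Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minima of an overparametrised model are often singular, and gradient descent then approaches them at a polynomial rate. Linear or nearly linear rates have been recovered for particular models and for losses with quartic growth. We show that a single method removes the slowdown for singularities of any order. It has no tuning parameters and evaluates only the loss and its gradient. From almost every initial point near a minimum it reaches accuracy $\varepsilon$ after $O(\log\log(1/\varepsilon))$ evaluations, with a constant depending on the loss and the initial point. This holds for every subanalytic loss with a locally Lipschitz gradient, and for a class of smooth losses that includes overparametrised Gaussian mixtures. The order in $\varepsilon$ is optimal. The method takes natural gradient steps in an auxiliary overparametrisation of the initial point.

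## 1 Introduction

Overparametrisation helps gradient methods to find good minima, but it can make these minima singular: the Hessian degenerates in directions along which the loss is not constant. The number of steps needed for accuracy $\varepsilon$ then grows from $\log(1/\varepsilon)$ to a power of $1/\varepsilon$. This has been proved for learning a ReLU neuron [2], for matrix sensing [3] and for the EM algorithm on Gaussian mixtures [4]. For general subanalytic losses the known rates are governed by the Łojasiewicz exponent. When this exponent is large they are polynomial, both for proximal methods [5] and for the cubic Newton method [6].

Several remedies are known. Damped preconditioning restores a linear rate for matrix factorisations [7, 8], and Díaz, Jiang and Labassi [9] extend this to parametrisations satisfying an alignment condition. Davis, Drusvyatskiy and Jiang [10] need $O(\log^2(1/\varepsilon))$ gradient and Polyak steps when the loss has quartic growth and the Hessian has constant rank on the set of minimisers. Wang, Charisopoulos and Fazel [11] obtain a nearly linear local rate for the means of an overparametrised Gaussian mixture, up to a misspecification threshold. Each of these results restricts the singularity, and quartic growth already fails for a mixture of two Gaussians with trainable variances. This leaves open whether one gradient-based method can converge linearly without such a restriction.

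In this paper we answer this question positively for all subanalytic losses with a locally Lipschitz gradient, and for a class of smooth losses. The convergence is in fact doubly exponential, which also improves the dependence on $\varepsilon$ in the standard examples above. Our method can be described in the language of van Oostrum, Müller and Ay [1]. They show that a natural gradient step, computed with any generalised inverse, acts on the model as a projection. The step is therefore exact to first order wherever the parametrisation is proper, and by Sard's theorem this is the case above almost every point of the model. They also observe that finite steps do depend on the parametrisation. Similar statements hold for an auxiliary map that overparametrises the *initial point*. We follow a fibre of this map, use natural gradient steps to stay on it, and reparametrise it so that long steps become accurate.

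Several ingredients come from numerical analysis. The use of Sard's theorem to obtain a regular homotopy path is due to Chow, Mallet-Paret and Yorke [12]. Extrapolation in a fractional power of the path parameter is the power series endgame of Morgan, Sommese and Wampler [13], and a similar reparametrisation is used for central paths in [14]. Deflation [15, 16] restores quadratic convergence at singular roots of polynomial systems, using higher derivatives and the ranks of Jacobians at the root. What we add is a real descent method that needs no information about the singularity, with a bound on its total number of gradient evaluations. The bound covers losses that are not twice differentiable, as well as smooth losses that are not analytic.

## 2 The anchored natural gradient method

Let $\Xi\subset\mathbb R^d$ be open and let $L\colon\Xi\to\mathbb R$ be a loss with a locally Lipschitz gradient. An *evaluation* returns $L$ and $\nabla L$ at one point, and arithmetic is exact. We write $|\cdot|$ for Euclidean and operator norms and $\sigma_{\min}$ for the smallest singular value. We consider two classes of losses.

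**Definition 1 (Tame loss).** The loss is *tame* if its restriction to every compact box in $\Xi$ is globally subanalytic.

Real analytic losses and semialgebraic losses are tame. No condition is imposed on their minimisers.

**Definition 2 (Finite type).** A local minimiser $\xi^*$ is of *finite type* if near $\xi^*$ the loss is $C^\infty$, the set $S=\{L=L(\xi^*)\}$ is a smooth submanifold, and for some $C>0$ and $\alpha\in(0,1]$,

$$\operatorname{dist}(\xi,S)\le C|\nabla L(\xi)|^{\alpha},\qquad L(\xi)-L(\xi^*)+|P_{\pi(\xi)}\nabla L(\xi)|\le C|\nabla L(\xi)|^{1+\alpha}.\tag{1}$$

Here $\pi(\xi)$ is the point of $S$ nearest to $\xi$, and $P_z$ is the orthogonal projection onto $T_zS$.

Appendix A.2 shows that this covers every isolated minimiser of a smooth loss with growth of finite order. It also covers the quartic setting of [10] when the loss is smooth and $S$ is a manifold.

We call the initial point $a\in\Xi$ the *anchor*. For $\lambda>0$ we put

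$$L_\lambda(\xi)=L(\xi)+\tfrac\lambda2|\xi-a|^2,\qquad g_\lambda=\nabla L_\lambda,\qquad D_\lambda=\nabla^2L+\lambda I,$$

the last wherever it exists. The *anchor parametrisation* is

$$\phi\colon\Xi\times(0,\infty)\to\mathbb R^d,\qquad \phi(\xi,\lambda)=\phi_\lambda(\xi)=\xi+\lambda^{-1}\nabla L(\xi).$$

It describes a point of $\mathbb R^d$ by $d+1$ parameters, and $g_\lambda=\lambda(\phi_\lambda-a)$. On the fibre $\phi=a$ we have $\nabla L(\xi)=\lambda(a-\xi)$, so our aim is to follow this fibre towards $\lambda=0$. As in [1], we call $\phi_\lambda$ *proper* at $\xi$ if its coordinate vectors span $\mathbb R^d$. This means that $D_\lambda(\xi)$ is invertible.

Let $A$ be a matrix, $G=A^TA$ its Gram matrix, and $G^+$ any matrix with $GG^+G=G$. By [1, Lemma 1],

$$AG^+A^T=\text{the orthogonal projection onto the column span of }A.\tag{2}$$

Hence, where $\phi_\lambda$ is proper, the natural parameter gradient of $\frac12|\phi-a|^2$ is pushed forward to $\phi-a$. This holds whether or not $\lambda$ is updated, and in any coordinate for $\lambda$. We are therefore free to hold $\lambda$ fixed when returning to the fibre, and to use the coordinate $\lambda^{1/m}$ when moving along it.

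**Definition 3 (Correction).** Let $h=|g_\lambda(\xi)|$, let $A$ have the columns $(g_\lambda(\xi+he_i)-g_\lambda(\xi))/h$ for $i=1,\dots,d$, and let $G=A^TA$. A *correction at $\lambda$* replaces $\xi$ by

$$\xi^+=\xi-G^+A^Tg_\lambda(\xi).$$

If $h=0$ we put $\xi^+=\xi$.

This is a unit natural gradient step for $\phi_\lambda$, with secants in place of coordinate vectors. It costs $d+1$ evaluations, and for invertible $A$ it coincides with a Newton step of Steffensen type.

**Definition 4 (Jump).** Let $\lambda=2^{-j}$ with $j\ge1$. The *jump of order $m$ and level $\ell$* from $(\xi,\lambda)$ is computed as follows.

1. Put $t=\lambda^{1/m}$ and $\tau_i=t+i\lambda^m$ for $0\le i<m^2$.
2. For each $i$, apply $\ell$ corrections at $\tau_i^m$ to $\xi$. Call the result $x_i$.
3. Evaluate at $t^2$ the polynomial of degree less than $m^2$ that takes the value $x_i$ at $\tau_i$.
4. Apply $\ell$ corrections at $\lambda^2$ to this point. Call the result $\xi'$.

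The jump *succeeds* if it only evaluates points of $\Xi$ and

$$|g_{\lambda^2}(\xi')|\le\lambda^{2\ell},\qquad L_{\lambda^2}(\xi')\le L_\lambda(\xi),\qquad|\xi'-\xi|\le|\nabla L(a)|\,\lambda^{1/\ell}j^{-2}.\tag{3}$$

**Definition 5 (Anchored natural gradient method).** If $\nabla L(a)=0$ the method stops. Otherwise it starts from $(\xi,\lambda,\ell)=(a,1,1)$ and performs rounds of two kinds.

- A *slow round* halves $\lambda$, increases $\ell$ by one, and runs gradient descent on $L_\lambda$ until $|g_\lambda(\xi)|\le\lambda^\ell$. Each step size is the largest $\eta\in\{1,\frac12,\frac14,\dots\}$ for which the step stays in $\Xi$ and lowers $L_\lambda$ by at least $\frac\eta2|g_\lambda(\xi)|^2$.
- A *fast round* replaces $(\xi,\lambda)$ by $(\xi',\lambda^2)$, where $\xi'$ is the result of a successful jump.

The first round is slow. After each round the method tries the jumps of level $\ell$ and orders $m=1,\dots,\ell$. The next round is fast if one of them succeeds, and slow otherwise.

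The *iterates* are the successive values of $\xi$, including those within slow rounds. Every iterate satisfies $L_\lambda(\xi)\le L(a)$, and after every round

$$\lambda=2^{-j}\ \text{ with }\ j\ge\ell-1\ge1,\qquad|g_\lambda(\xi)|\le\lambda^\ell.\tag{4}$$

We say that the method *converges doubly exponentially* to $\xi_\infty$ if there is a constant $C$ with the following property. For every $\varepsilon\le e^{-e}$, once $C\log\log(1/\varepsilon)$ evaluations have been made, the current iterate satisfies

$$|\xi-\xi_\infty|+|\nabla L(\xi)|+|L(\xi)-L(\xi_\infty)|\le\varepsilon.$$

With this terminology, our main results read as follows.

**Theorem 1.** *Let $\xi^*$ be a local minimiser of $L$. Suppose that $L$ is tame or that $\xi^*$ is of finite type. Then for almost every $a$ in a neighbourhood of $\xi^*$, the method converges doubly exponentially to a local minimiser with loss $L(\xi^*)$.*

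**Theorem 2.** *Let $L$ be tame. For almost every $a\in\Xi$ such that $\{L\le L(a)\}$ is compact, the method converges doubly exponentially to a critical point of $L$.*

Appendix A.1 shows that no algorithm improves on the order $\log\log(1/\varepsilon)$, even for analytic strongly convex losses in one variable. A singularity therefore affects only the constant.

The proofs rest on the following description of the fibre.

**Definition 6 (Admissible anchor).** The anchor $a$ is *admissible* for a compact set $K\subset\Xi$ if there are positive integers $p,N$ and finitely many curves $\gamma\colon(0,\lambda_0]\to\Xi$, called *branches*, that satisfy $g_\lambda(\gamma(\lambda))=0$ and the following conditions.

- **(A1)** The map $t\mapsto\gamma(t^p)$ extends to a $C^\infty$ map $[0,\lambda_0^{1/p}]\to\Xi$.
- **(A2)** For all small $\lambda$, the loss is $C^3$ with $|\nabla^3L|\le\lambda^{-N}$ on the ball of radius $\lambda^N$ about $\gamma(\lambda)$, and $\sigma_{\min}(D_\lambda(\gamma(\lambda)))\ge\lambda^N$.
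- **(A3)** For every positive integer $k$ there is $k'$ such that, for all small $\lambda=2^{-j}$, every $\xi\in K$ with $|g_\lambda(\xi)|\le\lambda^{k'}$ lies within $\lambda^k$ of $\gamma(\lambda)$ for some branch $\gamma$.

**Proposition 1.**

*(i) If $L$ is tame, then almost every $a\in\Xi$ is admissible for every compact $K\subset\Xi$.*

*(ii) If $\xi^*$ is of finite type and $K$ is a small enough closed ball about $\xi^*$, then almost every $a\in K$ is admissible for $K$.*

We prove this in Section 3. Below, $C$ and $c$ denote positive constants that may change from line to line and never depend on $\lambda$ or $\ell$. In the next two lemmas $a$ is admissible for $K$, $\nabla L(a)\neq0$, and $Q=2N+2$.

**Lemma 1.** *Let $\gamma$ be a branch and let $\lambda$ be small. If $|\xi-\gamma(\lambda)|\le\lambda^Q$, then $s$ corrections at $\lambda$ only evaluate points of $\Xi$ and end within $\lambda^{2^s}$ of $\gamma(\lambda)$.*

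*Proof.* Write $z=\gamma(\lambda)$, $D=D_\lambda(z)$ and $e=|\xi-z|$. We may assume $e>0$. By (A2),

$$|g_\lambda(\xi)-D(\xi-z)|\le\lambda^{-N}e^2<\lambda^Ne,$$

so $h>0$. The gradient is Lipschitz near $\gamma(0)$, so $h\le Ce$. All evaluation points therefore lie in the ball of (A2), and

$$|A-D|\le\sqrt d\,\lambda^{-N}(e+h)\le C\lambda^{-N}e\le\tfrac12\lambda^N.$$

Thus $A$ is invertible with $|A^{-1}|\le2\lambda^{-N}$. The projection in (2) is then the identity, which gives

$$A(\xi^+-z)=(A-D)(\xi-z)-\big(g_\lambda(\xi)-D(\xi-z)\big).$$

It follows that $|\xi^+-z|\le C\lambda^{-2N}e^2\le\lambda^{1-Q}e^2$. The quantity $\lambda^{1-Q}e$ is initially at most $\lambda$, and each correction replaces it by at most its square. ∎

**Lemma 2.** *There is $\ell_1$ such that, from every state satisfying (4) with $\xi\in K$ and $\ell\ge\ell_1$, a jump of some order $m\le\ell$ succeeds.*

*Proof.* Fix a multiple $m$ of $p$ with $m\ge2Q+1$, and let $k'$ correspond to $k=Q+1$ in (A3). Take $\ell\ge\max(m,k',2p)$ so large that $2^{\ell-1}\ge m^3+m$. By (4), increasing $\ell_1$ makes $\lambda$ as small as we need.

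By (A3) there is a branch with $|\xi-\gamma(\lambda)|\le\lambda^{Q+1}$. By (A1), the curve $\Gamma(\tau)=\gamma(\tau^m)$ is smooth up to $\tau=0$. For small $\lambda$ we have $\tau_i\le2t\le1$ and $\lambda\le\tau_i^m\le2\lambda\le\lambda^{1/2}$. Moreover,

$$|\xi-\Gamma(\tau_i)|\le\lambda^{Q+1}+C\lambda^m\le(\tau_i^m)^Q.$$

Lemma 1 now gives $|x_i-\Gamma(\tau_i)|\le\lambda^{2^{\ell-1}}\le\lambda^{m^3+m}$.

Interpolating the exact values $\Gamma(\tau_i)$ would give an error at $t^2$ of at most

$$C\prod_i|t^2-\tau_i|\le Ct^{m^2}=C\lambda^m.$$

The nodes are at least $\lambda^m$ apart, so each Lagrange basis polynomial has absolute value at most $\lambda^{-m^3}$ at $t^2$. The errors in the $x_i$ therefore contribute at most $m^2\lambda^m$. The extrapolated point is thus within $C\lambda^m\le(\lambda^2)^Q$ of $\Gamma(t^2)=\gamma(\lambda^2)$, and Lemma 1 yields

$$|\xi'-\gamma(\lambda^2)|\le(\lambda^2)^{2^\ell}.$$

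It remains to check (3). The first condition holds because $2^\ell\ge\ell+1$ and $g_{\lambda^2}$ is uniformly Lipschitz near $\gamma(0)$.

For the second, note that $\gamma(0)$ is a critical point of $L$ and so differs from $a$. Since $g_\lambda(\gamma(\lambda))=0$,

$$\frac{d}{d\lambda}L_\lambda(\gamma(\lambda))=\tfrac12|\gamma(\lambda)-a|^2\ge c.$$

Hence $L_\lambda(\xi)-L_{\lambda^2}(\xi')\ge c(\lambda-\lambda^2)-C\lambda^2>0$.

For the third, (A1) gives $|\xi'-\xi|\le C\lambda^{1/p}$. For small $\lambda$ this is at most $|\nabla L(a)|\lambda^{1/(2p)}j^{-2}$, and $\lambda^{1/(2p)}\le\lambda^{1/\ell}$. ∎

The set of minimisers may be unbounded, so the local result needs one more step.

**Lemma 3.** *Under the assumptions of Theorem 1, let $R>0$. If $a$ is close enough to $\xi^*$, all iterates lie within $R$ of $a$.*

*Proof.* We normalise $L(\xi^*)=0$. After decreasing $R\le1$, the closed ball $B$ of radius $3R$ about $\xi^*$ lies in $\Xi$, and for some $\beta>0$,

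$$0\le L\le C|\nabla L|^{1+\beta}\quad\text{on }B.\tag{5}$$

For finite type this is part of (1). For tame losses it is the Łojasiewicz gradient inequality [18]. Put $v=L(a)$ and $b=|\nabla L(a)|$. Both tend to zero as $a\to\xi^*$, and we assume $|a-\xi^*|\le R$ and $b\le1$. The constants in this proof do not depend on $a$.

We argue by induction over the iterates. Suppose that the current iterate $\xi$ and all earlier ones lie within $R$ of $a$. From $L_\lambda(\xi)\le v$ we get $\lambda|\xi-a|\le\sqrt{2v}$ and $L(\xi)\le v$. Zeros of $L$ in the interior of $B$ are critical points, so by compactness $|\nabla L(\xi)|$ is uniformly small when $v$ is small. A gradient step has length at most $|g_\lambda(\xi)|$, and a successful jump has length at most $b$. For $a$ close to $\xi^*$, the next iterate therefore lies in $B$.

Consider a round that starts from $(\bar\xi,\lambda)$ with $\lambda=2^{-j}$. We have $|\nabla L(\bar\xi)|\le2\lambda$, by (4) or, in the first round, because $b\le1$. By (5), $L(\bar\xi)\le\min(v,C\lambda^{1+\beta})$. If the round is slow, each of its iterates $x\in B$ satisfies

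$$\tfrac\lambda4|x-a|^2\le L_{\lambda/2}(x)\le L(\bar\xi)+\tfrac\lambda4|\bar\xi-a|^2.$$

The distance to $a$ thus grows by at most $2(L(\bar\xi)/\lambda)^{1/2}$. In a fast round it grows by at most $bj^{-2}$. Different rounds start from different values of $j$, so the next iterate is within

$$2b+2\sum_{j\ge0}\min\big(2^jv,\;C2^{-\beta j}\big)^{1/2}$$

of $a$. By dominated convergence this tends to zero as $a\to\xi^*$. Once it is below $R$, the induction closes. ∎

*Proof of Theorems 1 and 2.* We may assume $\nabla L(a)\ne0$. In Theorem 1, Lemma 3 confines the iterates to a small closed ball $K$ about $\xi^*$. In Theorem 2 they lie in $K=\{L\le L(a)\}$. By Proposition 1 we may assume that $a$ is admissible for $K$.

On $K$ the backtracking step sizes are bounded away from zero and $L_\lambda$ is bounded below, so every slow round terminates. Each slow round increases $\ell$. By Lemma 2 there are therefore only finitely many slow rounds, and their total cost does not depend on $\varepsilon$.

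All later rounds are fast. They have the same level $\ell$, and each costs $O(d\ell^4)$ evaluations, including the unsuccessful jumps. After $k$ of them the state $(\xi_k,\lambda_k)$ has $\lambda_k\le2^{-2^k}$. By (3) and (4), the points $\xi_k$ converge to some $\xi_\infty\in K$, and

$$|\xi_k-\xi_\infty|\le2|\nabla L(a)|\lambda_k^{1/\ell},\qquad|\nabla L(\xi_k)|\le C\lambda_k.$$

Since $L$ is locally Lipschitz, this is doubly exponential convergence to a critical point. In Theorem 1, inequality (5) shows that $\xi_\infty$ is a local minimiser with loss $L(\xi^*)$. ∎

## 3 Properness of the anchor parametrisation

In this section we prove Proposition 1. Both parts start from Sard's principle, also used in [1, Proposition 1], that the non-proper points have an image of measure zero.

### 3.1 Tame losses

We write *definable* for globally subanalytic and use the following facts [19, 20].

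- **(F1)** Definable sets are Borel and are closed under first-order definitions. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(F2)** A definable function on an open set is $C^3$ outside a relatively closed definable null set.
- **(F3)** A definable family of finite sets $Z_\lambda$ is, for small $\lambda>0$, enumerated by finitely many definable functions of $\lambda$.
- **(F4)** For small $\lambda>0$, a definable function of $\lambda$ is a convergent Laurent series in $\lambda^{1/p}$ for some $p$, with finitely many negative powers.

By (F4), a bounded definable function is analytic in $\lambda^{1/p}$ at zero, and a positive one lies between $\lambda^N$ and $\lambda^{-N}$ for some $N$.

*Proof of Proposition 1(i).* By a countable exhaustion of $\Xi$, it suffices to treat one finite union of compact boxes $K$. The loss is definable on a bounded open neighbourhood $U$ of $K$. Let $\Sigma\subset U$ be the exceptional set of (F2). Call $\xi\in U$ *bad for $\lambda$* if $\xi\in\Sigma$ or $\phi_\lambda$ is not proper at $\xi$.

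For fixed $\lambda$, the bad points have a null image under $\phi_\lambda$. For $\Sigma$ this holds because $\phi_\lambda$ is locally Lipschitz, and for the non-proper points it is Sard's theorem. By Fubini's theorem, for almost every $a$ the set

$$\{\lambda\in(0,1]:\ \phi_\lambda(\xi)=a\text{ for some }\xi\in K\text{ that is bad for }\lambda\}$$

is null. By (F1) it is then finite.

Fix such an $a$. For small $\lambda$ the compact set $Z_\lambda=K\cap\phi_\lambda^{-1}(a)$ contains no bad point, so it is finite by the inverse function theorem. Fact (F3) provides the branches, and (F4) gives (A1) with a common $p$.

The points of $U$ that are not bad form an open set. Let $\rho(\lambda)>0$ be half the distance from $\gamma(\lambda)$ to its complement. The following functions of $\lambda$ are positive, finite and definable:

$$\rho(\lambda),\qquad\sigma_{\min}(D_\lambda(\gamma(\lambda))),\qquad1+\max_{|\xi-\gamma(\lambda)|\le\rho(\lambda)}|\nabla^3L(\xi)|.$$

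Hence (F4) gives (A2). Finally, for a given $k$, consider

$$\min\Big(\{1\}\cup\big\{|g_\lambda(\xi)|:\ \xi\in K,\ |\xi-z|\ge\lambda^k\text{ for all }z\in Z_\lambda\big\}\Big).$$

This function of $\lambda$ is definable, and it is positive by compactness. It therefore exceeds some $\lambda^{k'}$ for small $\lambda$, which is (A3). ∎

**Example 1.** Let $L(\xi)=\xi^4/4$ and $a>0$. Gradient descent with a small fixed step has $\xi_k\asymp k^{-1/2}$, and Newton's method contracts by the factor $2/3$. The fibre is given by $\lambda=\xi^3/(a-\xi)$. As a function of $\lambda$, the branch has an infinite derivative at zero. As a function of $t=\lambda^{1/3}=\xi(a-\xi)^{-1/3}$, it is analytic. The cubing map is used in [1, Appendix A.1] to make a differential vanish, and here the same map cancels an infinite derivative.

**Example 2.** Let $L(x,y,z)=\frac14(x^2+y^2-1)^2+\frac12z^2$ and $a=(0,0,1)$. The zeros of $g_\lambda$ include the whole circle $x^2+y^2=1-\lambda$, $z=\lambda/(1+\lambda)$. The null set in Proposition 1 can therefore not be omitted. An anchor off the $z$-axis breaks the rotational symmetry and leaves at most three zeros.

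### 3.2 Minimisers of finite type

For smooth losses the facts (F1)–(F4) are not available. We use a quantitative form of Sard's argument and then compare the loss with a Taylor polynomial.

*Proof of Proposition 1(ii).* Put $n=d+1$.

*Step 1: quantitative properness.* Let $\rho=\lambda^n$ and $\psi(\xi)=\nabla L(\xi)+\lambda\xi$, so that $g_\lambda=\psi-\lambda a$. Cover $K$ by $C\rho^{-d}$ cubes of side $\rho$. Suppose that a cube contains a point with $\sigma_{\min}(D_\lambda)\le\rho$. By Taylor's formula, the $\rho^2$-neighbourhood of its image under $\psi$ lies in a box with one side $C\rho^2$ and the other sides $C\rho$.

These boxes have total volume at most $C\rho$. The anchors for which $\lambda a$ lies in one of them thus have measure at most $C\rho\lambda^{-d}=C\lambda$. By the Borel–Cantelli lemma, for almost every $a$ and all small $\lambda=2^{-j}$,

$$\xi\in K,\quad|g_\lambda(\xi)|\le\lambda^{2n}\quad\Longrightarrow\quad\sigma_{\min}(D_\lambda(\xi))>\lambda^n.\tag{6}$$

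We fix such an $a\in K$ and put $z=\pi(a)$.

*Step 2: localisation.* Let $\xi\in K$ satisfy $|g_\lambda(\xi)|\le\lambda^2$, and put $z'=\pi(\xi)$. Then $|\nabla L(\xi)|\le C\lambda$ and $\xi-a=(g_\lambda(\xi)-\nabla L(\xi))/\lambda$. By (1),

$$|\xi-z'|\le C\lambda^\alpha,\qquad|P_{z'}(z'-a)|\le C\lambda^\alpha.$$

Since $S$ is smooth and $P_z(z-a)=0$, for small $K$ we also have

$$|P_{z'}(z'-a)|\ge|P_{z'}(z'-z)|-|(P_{z'}-P_z)(z-a)|\ge\tfrac12|z'-z|.$$

Fix an integer $q>1/\alpha$. For small $\lambda$ we conclude that $|\xi-z|\le\frac12\lambda^{1/q}$.

*Step 3: polynomial branches.* Let $T$ be the Taylor polynomial of $L$ at $z$ of degree $4nq+2$. Define $\tilde g_\lambda$ and $\tilde D_\lambda$ with $T$ in place of $L$. For small $\lambda$, on the closed ball $H_\lambda$ of radius $\lambda^{1/q}$ about $z$,

$$|g_\lambda-\tilde g_\lambda|+|D_\lambda-\tilde D_\lambda|\le\lambda^{4n}.\tag{7}$$

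The sets

$$Y_\lambda=\{y\in H_\lambda:\ \tilde g_\lambda(y)=0,\ \sigma_{\min}(\tilde D_\lambda(y))\ge\tfrac12\lambda^n\}$$

are compact and discrete, hence finite, and they form a semialgebraic family. By (F3) and (F4), they are enumerated by finitely many curves $y(\lambda)$ that are analytic in $t=\lambda^{1/p}$ at zero.

Let $\lambda=2^{-j}$ be small, and let $\xi\in K$ satisfy $|g_\lambda(\xi)|\le\lambda^{4n}$. By Step 2, (6) and (7), we have $|\tilde g_\lambda(\xi)|\le2\lambda^{4n}$ and $\sigma_{\min}(\tilde D_\lambda(\xi))\ge\frac34\lambda^n$. The map

$$y\mapsto y-\tilde D_\lambda(\xi)^{-1}\tilde g_\lambda(y)$$

moves $\xi$ by at most $3\lambda^{3n}$. On the ball of radius $6\lambda^{3n}$ about $\xi$, its Lipschitz constant is at most $C\lambda^{2n}\le\frac12$. It therefore has a fixed point in this ball, and this point belongs to $Y_\lambda$. Thus

$$\operatorname{dist}(\xi,Y_\lambda)\le6\lambda^{3n}.\tag{8}$$

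*Step 4: exact branches.* We lift each curve $y$ by the argument of Tougeron's implicit function theorem [21]. With $\lambda=t^p$, the functions $r(t)=g_\lambda(y(\lambda))$ and $E(t)=D_\lambda(y(\lambda))$ extend smoothly across $t=0$. For small $t>0$, (7) gives $|r|\le\lambda^{4n}$ and $\sigma_{\min}(E)\ge\frac13\lambda^n$.

A smooth function that is $O(t^k)$ as $t\downarrow0$ is $t^k$ times a smooth function. Hence $\lambda^{-3n}r$ is smooth and vanishes at $t=0$. The determinant of $E$ vanishes to finite order, so by Cramer's rule $M=\lambda^nE^{-1}$ is a smooth matrix divided by a power of $t$. Since $M$ is bounded for $t>0$, it is itself smooth.

Taylor's formula gives

$$g_\lambda(y(\lambda)+\lambda^{2n}u)=r(t)+\lambda^{2n}E(t)u+\lambda^{4n}W(t,u)$$

with $W$ smooth. For $t>0$ this vanishes exactly when

$$u+M(t)\big(\lambda^{-3n}r(t)+\lambda^nW(t,u)\big)=0.$$

At $t=0$ the left side equals $u$. The implicit function theorem provides a smooth solution $u(t)$ with $u(0)=0$.

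We take the curves $\gamma(\lambda)=y(\lambda)+\lambda^{2n}u(t)$ as branches. They satisfy (A1). Since $\nabla^3L$ is bounded near $z$, we have $\sigma_{\min}(D_\lambda(\gamma(\lambda)))\ge\frac14\lambda^n$, and (A2) holds with $N=n+1$.

By (8), a point $\xi$ as in Step 3 has distance $e\le\lambda^{2n}$ from some $\gamma(\lambda)$. Then

$$|g_\lambda(\xi)|\ge\tfrac14\lambda^ne-Ce^2\ge\lambda^{n+1}e.$$

Hence (A3) holds with $k'=\max(4n,k+n+1)$. ∎

## 4 Practical considerations for the anchored method

**Models that are covered**

**Corollary 1.** *The conclusion of Theorem 1 holds in each of the following cases, for any amount of overparametrisation.*

1. *Every local minimiser of a polynomial loss. This includes matrix sensing, tensor decomposition and deep linear networks with the square loss.*
2. *Every local minimiser of the empirical square or cross-entropy loss of a network built from analytic operations, such as tanh, GELU and softmax attention.*
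3. *Every local minimiser with non-zero hidden weight vectors of the population square loss of a two-layer ReLU network without biases, for standard Gaussian inputs and a teacher of the same form with any number of neurons.*
4. *Every zero with positive mixture weights of the Kullback–Leibler loss of a Gaussian mixture, provided that either the covariances are fixed to the identity or the mixture weights are fixed.*

*Proof.* The first two losses are analytic. The third is a polynomial in the output weights and in terms of the form

$$\tfrac1{2\pi}|w||v|\big(\sin\theta+(\pi-\theta)\cos\theta\big),$$

where $\theta$ is the angle between hidden weight vectors $w$ and $v$ [22]. Such a term is tame because $\arccos$ is globally subanalytic. Its gradient in $w$ is $\frac1{2\pi}\big(|v|\sin\theta\,w/|w|+(\pi-\theta)v\big)$, which is locally Lipschitz for $w,v\neq0$. The fourth case is treated in Appendix A.3. ∎

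The fourth case includes singularities beyond quartic growth. For example, the divergence between $\mathcal N(0,1)$ and $\frac12\mathcal N(\delta,1-\delta^2)+\frac12\mathcal N(-\delta,1-\delta^2)$ is of order $\delta^8$. See [23] for this phenomenon.

**Relation to the natural gradient of the learning model**

The corrections use the Gram matrix of the anchor parametrisation and never form the Fisher matrix. The two geometries are nevertheless related. Let $L=\frac12|F-y|^2$ with $F\colon\Xi\to\mathbb R^k$ analytic, let $\nabla L(a)\ne0$, and let $\gamma$ be a branch from Section 3.1 with $F(\gamma(0))=y$.

The residual $r(\lambda)=F(\gamma(\lambda))-y$ is non-zero for $\lambda>0$, since otherwise $\gamma(\lambda)=a$ would be critical. By (F4), $\lambda r'=\kappa r+o(|r|)$ for some $\kappa>0$. Let $\Pi$ be the projection onto the span of the coordinate vectors of $F$. Since $r'$ lies in this span, in the time $s=\log(1/\lambda)$ we have

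$$\frac{dr}{ds}=-\kappa\,\Pi r+o(|r|).$$

By (2), $\Pi r$ is the pushforward of the natural parameter gradient of $L$. On the model, the branch thus asymptotically obeys the natural gradient flow, and a fast round doubles the elapsed time $s$.

**Constants and precision**

Our theorems determine the dependence on $\varepsilon$ but give no explicit constant. The constant depends on the dimension, the singularity and the anchor, and it includes the cost of the slow rounds. The guarantees in [7–11] are more quantitative for the problems they cover, and the steps in [10, 11] are much cheaper, since each of our corrections solves a $d\times d$ linear system.

The extrapolation amplifies errors by a power of $1/\lambda$, so an implementation needs increasing working precision. We have not analysed rounding errors or stochastic gradients. Losses with a discontinuous gradient, such as the empirical loss of a ReLU network, are not covered. Finally, the critical point in Theorem 2 need not be a minimiser.

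## 5 Conclusion

We have shown that the slow convergence caused by singular minima can be removed without knowing the singularity. For almost every initial point, the fibre of the anchor parametrisation ends in finitely many proper branches, and each of these is smooth in a fractional power of $\lambda$. Extrapolating in this coordinate and correcting by natural gradient steps gives accuracy $\varepsilon$ after $O(\log\log(1/\varepsilon))$ evaluations. This holds for all tame losses and for smooth minimisers of finite type, and it matches the optimal order at regular minima. Explicit constants for specific architectures remain to be found.

## A Appendix

### A.1 On the optimality of the rate

The following is an almost-everywhere version of the classical bound on the order of root-finding methods [17]. We count the outputs of an algorithm among its evaluation points.

**Proposition 2.** *For every measurable algorithm based on values and derivatives, there is an analytic strongly convex $L\colon\mathbb R\to\mathbb R$ with the following property. For almost every initial point there is $C$ such that the evaluation points $x_n$ and the minimiser $x^*$ satisfy $|x_n-x^*|\ge\exp(-C3^n)$ for all $n$.*

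*Proof.* Draw the initial point from a positive density. Independently, let $L(x)=x^2/2+f(x)$, where

$$f(x)=\sum_{k\ge0}e^{-k}(\alpha_k\cos kx+\beta_k\sin kx)$$

has independent standard normal coefficients. Almost surely $f$ is analytic, and the event $\mathcal E=\{\sup|f''|\le\frac12\}$ has positive probability. Let $\bar x_n\in[-\pi,\pi)$ represent $x_n$ modulo $2\pi$.

Given the initial point and the first $n$ answers, $L'(\bar x_{n+1})$ is Gaussian. Its standard deviation $s_n$ is at least $|P'(\bar x_{n+1})|/\|P\|$ for every non-zero trigonometric polynomial $P$ with double zeros at $\bar x_1,\dots,\bar x_n$. Here $\|\cdot\|$ is the Cameron–Martin norm. We choose

$$P(y)=\sin(y-\bar x_{n+1})\prod_{i\le n}\big(1-\cos(y-\bar x_i)\big).$$

It has degree $n+1$ and is bounded by $2^n$, so $\|P\|\le C^{n+1}$. Therefore

$$s_n\ge C^{-n-1}\prod_{i\le n}\big(1-\cos(\bar x_{n+1}-\bar x_i)\big).$$

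In particular $s_n>0$ at every new point, so almost surely no $L'(\bar x_n)$ vanishes. By the bound on the Gaussian density and the Borel–Cantelli lemma, almost surely $|L'(\bar x_{n+1})|\ge s_n/n^2$ for all large $n$.

On $\mathcal E$ we have $\frac12\le L''\le\frac32$ and $|x^*|\le\sup|f'|\le\pi/2$. Let $\delta_n$ be the distance from $x_n$ to $x^*$ modulo $2\pi$. Then $|\bar x_n-x^*|\le3\delta_n$, so $0<|L'(\bar x_n)|\le5\delta_n$.

Put $\Delta_n=\min(1,\delta_1,\dots,\delta_n)$. If $\delta_{n+1}<\Delta_n/2$, then $x_{n+1}$ has distance at least $\Delta_i/2$ from each $x_i$ modulo $2\pi$. For large $n$ this gives $\delta_{n+1}\ge C^{-n}\prod_{i\le n}\Delta_i^2$. Otherwise $\Delta_{n+1}\ge\Delta_n/2$. In both cases $u_n=\log(1/\Delta_n)$ satisfies

$$u_{n+1}\le2\sum_{i\le n}u_i+Cn$$

for large $n$, and so $u_n=O(3^n)$. Since $|x_n-x^*|\ge\Delta_n$, Fubini's theorem provides the required loss. ∎

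### A.2 Sufficient conditions for finite type

**Proposition 3.** *Let $L$ be $C^\infty$ near a local minimiser $\xi^*$. Then $\xi^*$ is of finite type if one of the following holds near $\xi^*$.*

*(i) $L(\xi)-L(\xi^*)\ge c|\xi-\xi^*|^q$ for some integer $q\ge2$.*

*(ii) $S$ is a smooth submanifold, $\nabla^2L$ has constant rank on $S$, and $L(\xi)-L(\xi^*)\ge c\operatorname{dist}(\xi,S)^4$.*

*Proof.* We take $\xi^*=0$ and $L(0)=0$.

(i) Let $T$ be the Taylor polynomial of degree $q$, so that $T\ge L/2$ near zero. The Bochnak–Łojasiewicz inequality [24] states that an analytic function with $T(0)=0$ satisfies $|\xi||\nabla T|\ge\frac12|T|$ near zero. Hence

$$|\xi||\nabla L|\ge\tfrac14L-C|\xi|^{q+1}\ge\tfrac18L\ge c|\xi|^q.$$

Since $S$ is a point, (1) follows with $\alpha=1/(q-1)$.

(ii) By the splitting lemma there are smooth coordinates in which $L=|y|^2+f(x)$ and $\nabla^2f(0)=0$. We choose $x=(u,w)$ so that $S=\{y=0,\,w=0\}$. The constant rank forces $\nabla^2f=0$ on $S$. As $f\ge0$, the third derivatives vanish on $S$ as well.

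Thus $f=f_4(u,w)+O(|w|^5)$, where $f_4$ is a quartic form in $w$ and $f_4\ge c|w|^4$. Euler's identity gives $w\cdot\partial_wf\ge c|w|^4$. It follows that

$$|\nabla L|\ge c(|y|+|w|^3),\qquad L+|\partial_uL|\le|y|^2+C|w|^4.$$

The vector fields $\partial/\partial u^i$ span the tangent spaces of $S$, so

$$|P_{\pi(\xi)}\nabla L|\le C|\partial_uL|+C\operatorname{dist}(\xi,S)|\nabla L|.$$

This gives (1) with $\alpha=1/3$. ∎

### A.3 Calculation for Gaussian mixtures

Let $p_\xi=\sum_iw_i\,\mathcal N(\mu_i,\Sigma_i)$ with positive weights and positive definite covariances, and let $L(\xi)=\mathrm{KL}(p_{\xi^*}\|p_\xi)$. Every parameter derivative of $\log p_\xi(x)$ is bounded by a polynomial in $x$, locally uniformly in $\xi$. Hence $L$ is $C^\infty$. We show that $\xi^*$ is of finite type in the two cases of Corollary 1.

*Fixed weights.* By identifiability of Gaussian mixtures, at a zero of $L$ every component equals a component of $p_{\xi^*}$. The zero $\xi^*$ is therefore isolated. The differences between the moments of $p_\xi$ and $p_{\xi^*}$ are polynomials in $\xi$, and they all vanish exactly when $L(\xi)=0$.

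By Hilbert's basis theorem, finitely many of these polynomials have the same common zeros. By the Łojasiewicz inequality for polynomials, the sum of their squares is at least $c|\xi-\xi^*|^q$ near $\xi^*$, for some $q$. By the Cauchy–Schwarz inequality, each square is at most a constant times the squared Hellinger distance, and hence at most $CL(\xi)$. Proposition 3(i) applies.

*Identity covariances and trainable weights.* Group the components into clusters $I_k$ according to their means $\mu_k^*$ at $\xi^*$. Let $w_k^*$ be the total weight of cluster $k$ at $\xi^*$. With $\delta_i=\mu_i-\mu_k^*$ for $i\in I_k$, put

$$A_k=\sum_{i\in I_k}w_i-w_k^*,\qquad B_k=\sum_{i\in I_k}w_i\delta_i,\qquad M_k=\sum_{i\in I_k}w_i\delta_i\delta_i^T.$$

Let $\varphi_k$ be the density of $\mathcal N(\mu_k^*,I)$, and take derivatives with respect to the mean. Taylor's formula in $L^1$ gives

$$p_\xi-p_{\xi^*}=\sum_k\Big(A_k\varphi_k+B_k\cdot\nabla\varphi_k+\tfrac12\operatorname{tr}(M_k\nabla^2\varphi_k)\Big)+O\Big(\sum_i|\delta_i|^3\Big).$$

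The functions $\varphi_k$ and their distinct derivatives up to order two are linearly independent. Since the weights are bounded below near $\xi^*$,

$$\|p_\xi-p_{\xi^*}\|_1\ge c\Big(\sum_k|A_k|+\sum_i|\delta_i|^2\Big).$$

Locally, $S$ is therefore the affine space on which all $A_k$ and $\delta_i$ vanish, and Pinsker's inequality gives $L\ge c\operatorname{dist}(\cdot,S)^4$. On $S$ the Hessian is the Fisher matrix. Its kernel is defined by $dA_k=0$ and $\sum_{i\in I_k}w_i\,d\delta_i=0$ for all $k$, and so has constant dimension. Proposition 3(ii) applies.
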